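# THE MAHDAVI-AMIRI–BARTELS UPDATING SCHEME FOR CONSTRAINED NONLINEAR LEAST SQUARES NEED NOT CONVERGE SUPERLINEARLY: ASYMPTOTIC ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact penalty method of Mahdavi-Amiri and Bartels applies the ordinary BFGS formula to the second order term $S$ of a projected least squares Hessian. Its two-step superlinear convergence was observed in 1989 but not proved. We prove it locally for definite $S$ and a small update tolerance, and show that it is false in general. On a class of nondegenerate problems, which includes complex least squares and rank-one approximation problems under explicit spectral conditions, convergence is only linear from an open set of starts accumulating at the solution and the exact matrix. For problems of this class with two degrees of freedom and small $S$, a suitably distributed random nearby start gives linear and superlinear convergence with probabilities close to one half each.

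MSC(2010): Primary: 90C53; Secondary: 49M37, 65K05.

Keywords: Nonlinear least squares, exact penalty method, projected structured Hessian update, indefinite BFGS update.

## 1. Introduction

The projected Hessian of a constrained least squares problem is a sum $Q+S$, in which $Q$ is available from first derivatives. Mahdavi-Amiri and Bartels [12], building on Coleman and Conn [6] and Nocedal and Overton [14], approximated $S$ by the ordinary BFGS formula. Mahdavi-Amiri and Ansari [11, Section 3] noted that the two-step superlinear rate seen in experiments with this scheme had never been proved. They analyzed a different update, based on the structure principle of Dennis, Martínez and Tapia [8]. Bidabadi and Mahdavi-Amiri [2, 3] treated further structured formulas, and a recent solver [4] uses the symmetric rank-one formula. We know of no answer for the original scheme.

Here, we answer the question at a solution satisfying the usual smoothness, regularity and second order assumptions.

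1. If $S$ is definite and the update tolerance is small, the scheme is locally two-step Q-superlinear. With at least two degrees of freedom, definiteness is necessary for this to hold from every nearby start (Theorem 3.1).
2. If $S$ is indefinite and the extreme eigenvalues of $(Q+S)^{-1}S$ are simple, arbitrarily small errors in an open cone of initial matrices can grow to a fixed size (Theorem 5.1).
3. Suppose that $Q$ is positive definite and that the extreme eigenvalues of $Q^{-1}S$ are simple and equal to $\pm\rho\neq0$, with $\rho<1/\sqrt2$ if there are more than two degrees of freedom. Then convergence is only linear from an open set of arbitrarily good starts. On these runs the denominators of the update are safely nonzero, the Hessian approximations are uniformly positive definite, and the penalty function decreases at every step (Theorem 5.3).
4. For these problems with two degrees of freedom and small $\rho$, about half of the nearby feasible starts, in a sense made precise in Theorem 5.4, give linear convergence.

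The last two are our main results. The approximation is repelled from $S$ and collapses to a singular matrix, after which the step directions obey a recurrence all of whose orbits have period four.

Known counterexamples for the ordinary BFGS method, to global convergence [7, 13] or to a Q-order above one [10], construct a function around a trajectory. Our results concern given problems and open sets of starts. The two-variable calculation is in the spirit of Powell [15], and the role of the extreme eigenvectors recalls Akaike's analysis of steepest descent [1].

Section 2 states the scheme, and Section 3 treats the definite case. Section 4 studies the limiting form of the iteration, which Section 5 applies to the indefinite case. Examples and conclusions follow in Sections 6 and 7.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. A bar marks the next iteration, and $C$ denotes a positive constant that may change from line to line.

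## 2. Constrained Nonlinear Least Squares and the Updating Scheme

### 2.1. The problem

Consider
$$\min_x\ \phi(x)=\tfrac12\|F(x)\|^2\quad\text{s.t.}\quad c_i(x)=0\ (i\in M_1),\qquad c_j(x)\ge0\ (j\in M_2),$$
where $F=(f_1,\dots,f_l)^T$. For a fixed $\mu>0$, the exact penalty function is
$$\psi(x)=\mu\phi(x)+\sum_{i\in M_1}|c_i(x)|-\sum_{j\in M_2}\min(0,c_j(x)).$$

Let $x^*$ be a local solution. As in [11], we suppose that its active set has been identified. Let $c(x)$ be the vector of active constraints, which may be empty. The columns of $A(x)$ and $G(x)$ are the gradients of the active constraints and of the residuals. The columns of $Y(x)$ and $Z(x)$ are orthonormal bases of the range of $A(x)$ and the null space of $A(x)^T$. The number $d$ of columns of $Z$ is the number of degrees of freedom. Put
$$g(x)=\mu Z(x)^T\nabla\phi(x),\qquad Q(x)=\mu Z(x)^TG(x)G(x)^TZ(x),$$
and let $\lambda(x)$ minimize $\|A(x)\lambda-\mu\nabla\phi(x)\|$.

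### 2.2. The local algorithm

Fix $\eta,\nu>0$. The local phase of the scheme of [12], in the form recorded in [11], is as follows.

**Algorithm 1.** Given $x_0$ and a symmetric $d\times d$ matrix $B_0$, repeat for $k=0,1,\dots$, with $x=x_k$ and $B=B_k$:

1. Set $h=-Z(Q(x)+B)^{-1}g$, $\ v=-A(A^TA)^{-1}c(x+h)$ and $\bar x=x+h+v$.
2. Set $s=\bar Z^T(\bar x-x)$, $\ q=\bar Y^T(\bar x-x)$ and $y=\bar Z^T[\mu(\bar G-G)\bar F+A\lambda]$.
3. If
$$\|q\|<\eta\|s\|/(k+1)^{1+\nu},\tag{2.1}$$
then set
$$\bar B=B+\frac{yy^T}{y^Ts}-\frac{Bss^TB}{s^TBs}.\tag{2.2}$$
Otherwise, set $\bar B=B$.

Implementations modify $Q(x)+B$ when it is not positive definite. It is uniformly positive definite on the runs studied below. Additional tests on $y^Ts$ are treated in Proposition 5.2.

### 2.3. Assumptions and basic estimates

The following assumptions hold throughout.

**Assumptions 2.1.**

**(A)** The residuals and constraints have Lipschitz continuous Hessians near $x^*$.

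**(B)** $A(x^*)$ has full column rank, and $Y$ and $Z$ are Lipschitz continuous near $x^*$.

**(C)** $\mu\nabla\phi(x^*)=A(x^*)\lambda^*$, where $\lambda_r^*\in(-1,1)$ for equalities and $\lambda_r^*\in(0,1)$ for active inequalities.

**(D)** $H=Q+S$ is positive definite, where $Q=Q(x^*)$, $Z_*=Z(x^*)$ and
$$S=Z_*^T\Big[\mu\sum_i f_i(x^*)\nabla^2f_i(x^*)-\sum_r\lambda_r^*\nabla^2c_r(x^*)\Big]Z_*.$$

We write $e=x-x^*$, $E=B-S$ and $D=\|c\|+\|g\|^2$. A run converges *exactly linearly* if $\lim\|e_k\|^{1/k}$ exists and lies in $(0,1)$. Such a run is not R-superlinear, and hence is not $j$-step Q-superlinear for any $j$.

**Lemma 2.2.** *Near $x^*$ we have $\|e\|\asymp\|g\|+\|c\|$. Let $p=-(Q+B)^{-1}g$. Uniformly for bounded $B$ and $(Q+B)^{-1}$,*
$$s=p+O(D),\qquad q=O(D),\qquad \bar g=-Ep+O(D),\qquad \bar c=O(\|e\|D),\tag{2.3}$$
$$y=Ss+O(\|e\|\|s\|+\|q\|),\tag{2.4}$$
$$\psi(\bar x)-\psi(x)\le-p^T(Q+B-\tfrac12H)p+O(\|e\|D).\tag{2.5}$$

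*Proof.* Let $L=\mu\phi-\lambda^{*T}c$ and $W=\nabla^2L(x^*)$. Then
$$g=Z^T\nabla L=Z_*^TWe+O(\|e\|^2),\qquad c=A(x^*)^Te+O(\|e\|^2).$$
By (B) and (D), the linear parts together form an invertible map. This proves the first claim, and gives $\|e\|^2=O(D)$ and $D=O(\|e\|)$.

Since $c(x+h)=c+O(\|h\|^2)$, we have $v=O(D)$ and $\bar x-x=Z_*p+O(D)$. The first three estimates in (2.3) follow. The fourth follows from $c(x+h)+A^Tv=0$.

As $\bar Z^T\bar A=0$, we may replace $A\lambda$ by $-(\bar A-A)\lambda$ in $y$. Taylor's theorem, $\lambda=\lambda^*+O(\|e\|)$ and $\bar x-x=\bar Zs+\bar Yq$ then give (2.4).

Finally, $L(\bar x)-L(x)=g^Tp+\frac12p^THp+O(\|e\|D)$, and (C) gives $0\le\psi-L\le C\|c\|$ near $x^*$. This proves (2.5). □

## 3. The Definite Case: Local Superlinear Convergence

The first part of the next theorem combines bounded deterioration [5] with the treatment of skipped updates in [14]. The use of BFGS on convex parts of a Hessian was analyzed by Griewank and Toint [9].

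**Theorem 3.1.** *(i) Let $S$ be positive or negative definite, and let $\eta$ be sufficiently small. From every start sufficiently near $(x^*,S)$, Algorithm 1 is well defined and converges to $x^*$ two-step Q-superlinearly.*

*(ii) Let $d\ge2$ and suppose that $S$ is not definite. For any $\eta$, every neighborhood of $(x^*,S)$ contains a start at which (2.1) holds, $s_0^TB_0s_0=0$ and $B_0s_0\ne0$.*

*Proof.* (i) Write $S=\pm\Sigma^2$ with $\Sigma\succ0$, and put $N=\pm\Sigma B^{-1}\Sigma-I$ and $\hat s=\Sigma s$. For small $E$ we have $\|N\|\asymp\|E\|$ and $N\hat s=-\Sigma B^{-1}Es$.

At an updating iteration, (2.1) and (2.4) give $\|y-Ss\|\le C\epsilon_k\|s\|$, where $\epsilon_k=\|e_k\|+\eta(k+1)^{-1-\nu}$. The inverse form of (2.2) then gives
$$\bar N=\Pi N\Pi+O(\epsilon_k),\qquad \Pi=I-\hat s\hat s^T/\|\hat s\|^2.$$
Hence
$$\|\bar N\|_F\le\|N\|_F+C\epsilon_k,\qquad \|\bar N\|_F^2\le\|N\|_F^2-\frac{\|N\hat s\|^2}{\|\hat s\|^2}+C\epsilon_k.\tag{3.1}$$

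By (2.3), $\bar D\le C(\|E\|^2+\|e\|)D\le D/2$ as long as $E$ and $e$ are small. Over such iterations, $\sum\epsilon_k\le C(\sqrt{D_0}+\eta)$. By induction, $E_k$ stays small, both denominators in (2.2) are nonzero, and $e_k\to0$ at least geometrically.

Let $\theta_k=\|E_ks_k\|/\|s_k\|$ at updating iterations, and $\theta_k=0$ otherwise. Summing (3.1) shows that $\theta_k\to0$. When the update is skipped, $\|s_k\|\le C\eta^{-1}(k+1)^{1+\nu}D_k$. In both cases, therefore,
$$\|e_{k+1}\|\le C\theta_k\|e_k\|+C\eta^{-1}(k+1)^{1+\nu}D_k.$$
Since $\|e_k\|=O(\|e_{k-1}\|)$ and $D_k=O(\|e_{k-1}\|^2)$, the right side is $o(\|e_{k-1}\|)$.

(ii) Choose a nonsingular indefinite $B_0$ near $S$. Choose a path of unit vectors $u$ at whose ends $u^TB_0u$ has opposite signs. For small $r>0$, the implicit function theorem gives a path of feasible points with $Z_*^Te_0=-rH^{-1}(Q+B_0)u$. Along it, $s_0=ru+O(r^2)$ and $q_0=O(r^2)$. Thus (2.1) holds and $s_0^TB_0s_0$ changes sign. □

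A division by zero at exceptional starts would hardly be noticed in practice. We now turn to failures that persist when the start is perturbed.

## 4. The Limiting Structure of the Update

### 4.1. The model iteration

Dropping the remainders in Lemma 2.2 gives
$$p=-(Q+B)^{-1}g,\qquad \bar g=-Ep,\qquad \bar E=E+\frac{Spp^TS}{p^TSp}-\frac{Bpp^TB}{p^TBp}.\tag{4.1}$$
Note that $\bar Ep=0$. If $E=\beta ww^T$, expansion gives
$$\bar E=\beta\,\frac{p^TSp}{p^TBp}\,\bar w\bar w^T,\qquad \bar w=w-\frac{w^Tp}{p^TSp}\,Sp.\tag{4.2}$$

A *state* is a triple $z=(\mathbb Rg,\hat E,t)$, where $E=t\hat E$ and $\|\hat E\|_F=1$. On actual runs, $t=\|E\|_F$. Where its denominators are nonzero, $\bar E$ is smooth in $E$ and vanishes at $E=0$. Hence $\bar E/t$ extends smoothly across $t=0$.

Call a state *regular* if $Q+B\succ0$ and none of $p^TSp$, $p^TBp$, $\hat Ep$ and $\bar E/t$ vanishes. On regular states, including those with $t=0$, (4.1) defines a smooth map $\Phi$. We put $\kappa(z)=\|Ep\|/\|g\|$. A linear change of the reduced variables conjugates $\Phi$ smoothly and preserves the product of $\kappa$ over a cycle.

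A fixed point of a smooth map will be called *attracting* if it lies on a manifold $\mathcal M$ of fixed points and all but $\dim\mathcal M$ eigenvalues of the Jacobian have modulus less than one. A cycle of length four is attracting if its points are attracting for the fourth iterate.

**Lemma 4.1.** *Let $z^*$ be an attracting fixed point of $\Psi$. Let $z_{j+1}=\Psi(z_j)+\epsilon_j$ be a finite or infinite sequence in a chart. If $\|z_0-z^*\|+\sum\|\epsilon_j\|$ is small, then all $\|z_j-z^*\|$ are bounded by a constant times this quantity. An infinite sequence converges to a point of $\mathcal M$.*

*Proof.* Take coordinates $(\xi,n)$ in which $\mathcal M=\{n=0\}$. Then $\Psi(\xi,n)=(\xi+O(\|n\|),\,J(\xi,n)n)$, and in a suitable norm $\|J\|\le\theta<1$ near $z^*$. As long as the sequence remains there,
$$\sum\|n_j\|+\sum\|\xi_{j+1}-\xi_j\|\le C\Big(\|n_0\|+\sum\|\epsilon_j\|\Big).$$
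Both claims follow by induction. □

The next lemma carries model orbits over to Algorithm 1.

**Lemma 4.2.** *Let $\{z_k\}$ be an orbit of $\Phi$ consisting of regular states, with $t_0>0$. Suppose that it converges to an attracting cycle of four regular states on which $\prod\kappa<1$. Consider a run of Algorithm 1 with $\|c_0\|<\|g_0\|^2$, with $e_0$ sufficiently small, and with initial state sufficiently near $z_0$.*

*Then the run is well defined, updates at every iteration, satisfies $\|c_k\|<\|g_k\|^2$, and converges to $x^*$. Its states $\tilde z_k$ stay within any prescribed distance of $z_k$ and converge to a cycle of the same manifold. Moreover, $\|g_{k+1}\|/\|g_k\|-\kappa(\tilde z_k)\to0$.*

*Proof.* Work in a compact neighborhood of the closure of the orbit that consists of regular states. Put $\chi=\|g\|/t^2$, and suppose that $\|c\|<\|g\|^2$ and $\chi$ is small.

By Lemma 2.2, the vectors $s,y,\bar g$ equal $p,Sp,-Ep$ up to $O(\|g\|^2)$. Thus $\bar E$ and $\bar g/\|g\|$ differ by $O(\|g\|)$ from their model values, whose norms are of exact order $t$. The new state therefore differs from the image under $\Phi$ by $O(\|g\|/t)=O(\chi)$. Also,
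$$\bar t\asymp t,\quad \|\bar g\|\asymp t\|g\|,\quad \bar\chi=O(t\chi),\quad \|\bar c\|=O(\chi\|\bar g\|^2),\quad \|q\|=O(\chi\|s\|).\tag{4.3}$$
In particular, $\|\bar c\|<\|\bar g\|^2$.

These estimates let the run follow any finite part of the orbit as closely as we wish. Near the cycle, $\chi$ contracts by a fixed factor every four steps. If $t=0$ on the cycle, this follows from $\bar\chi=O(t\chi)$. Otherwise, it holds because $t$ nearly returns to its value and $\prod\kappa<1$.

Induction with Lemma 4.1 now keeps the run near the cycle and gives $\chi_k\le C\chi_0\theta^k$ for some $\theta<1$. For small $\chi_0$, this bound and (4.3) ensure (2.1) at each stage of the induction. The remaining claims follow from Lemma 4.1 and (2.3). □

The starts allowed by this lemma form an open set. It is nonempty, since $g=HZ_*^Te+O(\|e\|^2)$ on the manifold $c=0$.

### 4.2. Two degrees of freedom

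Let $d=2$ and let $S$ be indefinite. In a suitable basis of two vectors on which the form $S$ vanishes,
$$S=\rho\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad H=\begin{pmatrix}1&\gamma\\\gamma&1\end{pmatrix},\qquad \rho>0,\quad|\gamma|<1.\tag{4.4}$$
If $Q\succ0$ and $Q^{-1}S$ has eigenvalues $\pm\rho$, we can arrange that $Q=I$, that is, $\gamma=\rho$.

Put $u(m)=(1,m)^T$ and $w(m)=(m,-1)^T$, and define
$$H(a,b)=1+ab+\gamma(a+b),\qquad a'=-\frac{1+\gamma a}{a+\gamma},\qquad \Gamma(a,b)=\frac{(a+b)^2}{4ab}.$$
Thus $H(a,b)=u(a)^THu(b)$, $H(a,a')=0$ and $a''=a$.

After a model step of slope $a\ne0$, the error annihilates $u(a)$. Hence the matrix has the form
$$B(a,\omega)=S+\frac{\omega\rho}{2a}w(a)w(a)^T,\qquad \det B(a,\omega)=(1-\omega)\det S.\tag{4.5}$$
It equals $S$ when $\omega=0$ and has rank one when $\omega=1$. The eigenvalues of $H^{-1}(Q+B(a,\omega))$ are $1$ and
$$\Delta(a,\omega)=1+\frac{\omega\rho H(a,a)}{2a(1-\gamma^2)}.\tag{4.6}$$
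We denote by $(a,b,\omega)$ the state with this matrix and with $p$ parallel to $u(b)$.

**Lemma 4.3.** *Let $\Gamma=\Gamma(a,b)$. The state $(a,b,\omega)$ is regular if $\Delta(a,\omega)>0$, $b\notin\{0,a,-a\}$ and $1-\omega+\omega\Gamma\ne0$. Its image is $T(a,b,\omega)=(b,\bar b,\bar\omega)$, where*
$$\bar\omega=\frac{\omega\Gamma}{1-\omega+\omega\Gamma},\qquad H(a,\bar b)+\frac{\bar\omega\rho}{2b}(b-a)(b-\bar b)=0.\tag{4.7}$$
*In terms of $\tau=\omega/(1-\omega)$, the first relation is $\bar\tau=\Gamma\tau$. If $p=\pi u(b)$ and $\bar p=\bar\pi u(\bar b)$, then*
$$\bar\pi H(b,\bar b)=\frac{\omega\rho}{2a}(a-b)^2\pi.\tag{4.8}$$

*Proof.* For $p=u(b)$ we have $p^TSp=2\rho b$ and $p^TBp=2\rho b(1-\omega+\omega\Gamma)$. In (4.2), $\bar w=\frac{a+b}{2b}w(b)$. This gives the regularity statement and the formula for $\bar\omega$.

Next, $(Q+\bar B)\bar p=Ep$ is a multiple of $w(a)$. Multiplying this equation by $u(a)^T$ gives the equation for $\bar b$. Multiplying it by $u(b)^T$ gives (4.8). □

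The formulas for $T$ also make sense at $a=b$. The substitutions $\omega\mapsto\bar\omega$ and $a\mapsto\bar b$ are Möbius maps. So $T$ is a local diffeomorphism wherever its values are finite, $\Gamma\ne0$ and $Q+\bar B\succ0$.

The surfaces $\omega=0$ and $\omega=1$ are invariant. On the first, the slopes are $a,b,a',b',a,\dots$, so $T^4$ is the identity. The key fact is that the same holds on the second when $\gamma=\rho$.

**Lemma 4.4.** *If $\gamma=\rho$, then $T^4$ is the identity on $\omega=1$ wherever the four steps are defined.*

*Proof.* It suffices to prove an identity of rational functions. By (4.7), consecutive slopes satisfy $m_{k+1}=-m_kU_k/V_k$, where
$$U_k=2+\rho(m_{k-1}+m_k),\qquad V_k=2m_{k-1}m_k+\rho(m_{k-1}+m_k).$$
With $m_0=a$ and $m_1=b$, we find $m_1+m_2=2b(ab-1)/V_1$. Therefore
$$U_2=\frac{2a(\rho+2b+\rho b^2)}{V_1},\qquad V_2=-\frac{2b(\rho+2b+\rho b^2)}{V_1}.$$
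Thus $m_1m_3=m_0m_2$. Shifting the index gives $m_2m_4=m_1m_3$, and so $m_4=m_0$. □

For a cycle on either surface, let $\Lambda$ be the product of its four factors $\Gamma$. It is the square of $\prod(m_{k-1}+m_k)/(2m_k)$. The Jacobian of $T^4$ has eigenvalues $1,1,\Lambda$ on $\omega=0$. When $\gamma=\rho$, it has eigenvalues $1,1,1/\Lambda$ on $\omega=1$.

The map $\Phi$ sends the four-dimensional state space into the three-dimensional family $(a,b,\omega)$. At a regular cycle, its fourth iterate therefore has the same eigenvalues, together with one zero.

### 4.3. More degrees of freedom

Let $S$ be indefinite, and suppose that the extreme eigenvalues $\sigma_-<0<\sigma_+$ of $H^{-1}S$ are simple. Choose coordinates in which
$$H=H_1\oplus I,\qquad S=S_1\oplus\operatorname{diag}(\sigma_3,\dots,\sigma_d),\qquad \sigma_-<\sigma_j<\sigma_+,$$
with $H_1,S_1$ as in (4.4). Then $\sigma_\pm=\pm\rho/(1\pm\gamma)$. The *planar* states, for which $g$ lies in the first coordinate plane and $\hat E=\hat E_1\oplus0$, evolve as in Section 4.2.

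**Lemma 4.5.** *Let $a,a'$ be finite and nonzero, and let $\Gamma=\Gamma(a,a')$ satisfy $|\Gamma|>1$. If $d>2$, assume also that*
$$1-1/\Gamma<2(1-\gamma^2).\tag{4.9}$$
*Consider a regular planar cycle whose slopes are sufficiently near $a,a,a',a'$.*

*(i) If $\omega=0$, the cycle is attracting for the restriction of $\Phi$ to $t=0$, and $\Lambda>1$.*

*(ii) If $\omega=1$ and $\gamma=\rho$, the cycle is attracting for $\Phi$. All nearby cycles of its manifold consist of singular matrices $B$.*

*Proof.* Since $\Lambda$ is near $\Gamma^2>1$, the case $d=2$ follows from the eigenvalues just computed.

Let $d>2$. The map commutes with the reflection in each coordinate $j\ge3$. Hence the variations of $(g_j,E_{j1},E_{j2})$ form a separate block of the Jacobian for each $j$.

If $g$ is in the plane and $E=E_1\oplus E_2$, then $E_2$ stays constant and does not affect the planar iteration. In (ii), varying $E_2$ thus gives further cycles, all singular by (4.5). In (i), the normalization of $\hat E$ gives these variations the eigenvalue $1/\Lambda$.

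It remains to treat the block of a fixed $j$. Because $\bar Ep=0$, after one step $(E_{j1},E_{j2})$ is, to first order, a multiple of the planar vector $w$. This accounts for one zero eigenvalue. We may then write, to first order,
$$E_k=\beta_k\tilde w_k\tilde w_k^T,\qquad g_k\parallel\tilde w_{k-1},\qquad \tilde w_k=(w_k,\zeta_k),$$
where $\zeta_k$ is the $j$th coordinate. At $t=0$ we take $\beta_k=0$ and $\hat E_k\parallel\tilde w_k\tilde w_k^T$.

Scale $p_k$ so that $(H+E_k)p_k=\tilde w_{k-1}$. With $\theta_k=\tilde w_k^Tp_k$ and $\alpha_k=\theta_k/p_k^TSp_k$, formula (4.2) becomes
$$\tilde w_{k+1}=\tilde w_k-\alpha_kSH^{-1}(\tilde w_{k-1}-\beta_k\theta_k\tilde w_k).\tag{4.10}$$
To first order, the scalars have their planar values. So $\zeta_k$ obeys the linear recurrence (4.10) with $\sigma_j$ in place of $SH^{-1}$. Its coefficients extend continuously to the degenerate cycle $a,a,a',a'$, where we now compute.

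On that cycle, $\theta_k=0$ at every second step, and then $\zeta_{k+1}=\zeta_k$. The next step multiplies this common value by $1-\text{const}\cdot\sigma_j$. The four-step matrix therefore has eigenvalues $0$ and $P(\sigma_j)$, where $P$ is a polynomial of degree at most two with $P(0)=1$.

The planar vector obeys the same recurrence, and over four steps it is multiplied by $\prod(m_{k-1}+m_k)/(2m_k)=\Gamma$. It is not an eigenvector of $S_1H_1^{-1}$, since $a=\pm1$ would give $\Gamma=0$. Hence $P(\sigma_+)=P(\sigma_-)=\Gamma$, which determines $P$. After normalization by the planar vector, the remaining eigenvalue is
$$\frac{P(\sigma_j)}{\Gamma}=1-\Big(1-\frac1\Gamma\Big)\frac{(\sigma_+-\sigma_j)(\sigma_j-\sigma_-)}{|\sigma_+\sigma_-|}.$$
The last fraction lies in $(0,1/(1-\gamma^2)]$. By (4.9), the eigenvalue lies in $(-1,1)$. Continuity gives the result for nearby cycles. □

## 5. The Indefinite Case: Local Linear Convergence

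We first show that bounded deterioration fails for a generic indefinite $S$.

**Theorem 5.1.** *Let $S$ be indefinite, and let the extreme eigenvalues of $H^{-1}S$ be simple. There are $t_*,\epsilon>0$ and a nonempty open set $\mathcal U$ such that every run with*
$$(\mathbb Rg_0,\hat E_0)\in\mathcal U,\qquad 0<t_0<t_*,\qquad \|e_0\|<\epsilon t_0^2,\qquad \|c_0\|<\|g_0\|^2$$
*reaches a matrix with $\|B_k-S\|_F\ge t_*$.*

*Proof.* If $\gamma\ne0$, choose $a$ with $a+1/a=-2/\gamma$. Then $a'=1/a$ and $\Gamma(a,a')=1/\gamma^2$. If $\gamma=0$, choose $a>0$ so small that $\Gamma(a,a')<-1$. In both cases Lemma 4.5(i) applies to the cycle $a,b,a',b'$, for $b\ne a$ near $a$. Let $\mathcal U$ be a small neighborhood of one of its points.

Suppose that the run has so far stayed near the cycle with $t<t_*$. By the estimates leading to (4.3), $\chi$ decreases geometrically, all updates are made, and $t$ grows by at least a fixed factor greater than one every four steps. The deviations from the map on $t=0$ are $O(t_k+\chi_k)$, so their sum is $O(t_*+\epsilon)$. By Lemma 4.1, the run stays near the cycle until $t\ge t_*$. □

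The usual curvature tests do not restore superlinear convergence.

**Proposition 5.2.** *Let $S$ be indefinite. Modify Algorithm 1 by one or both of the following rules: skip the update if $y^Ts\le0$; skip it if $|y^Ts|<\theta\|y\|\|s\|$, where $\theta>0$ is fixed. Then every neighborhood of $(x^*,S)$ contains a nonempty open set of starts giving exactly linear convergence.*

*Proof.* Choose $u$ with $u^THu=1$ and $-\theta\|Su\|\|u\|<u^TSu<0$. Both rules reject secant pairs near multiples of $(u,Su)$. Let $B_0=S+\delta Huu^TH$, with $\delta>0$ small. The map $g\mapsto E_0(Q+B_0)^{-1}g$ has rank one. It has the eigenvector $Hu$ with eigenvalue $\delta/(1+\delta)$, and the corresponding step is parallel to $u$.

For nearby $B$, the dominant eigenvalue remains simple and in $(0,1)$. The dominant eigenlines, together with $B$, form an attracting manifold of fixed points of the model with $B$ held constant. By Lemmas 2.2 and 4.1, as in the proof of Lemma 4.2, nearby runs with small $e_0$ and $\|c_0\|<\|g_0\|^2$ stay near this manifold and never update. The ratios $\|g_{k+1}\|/\|g_k\|$ tend to the dominant eigenvalue. □

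We return to the unmodified algorithm. Call the problem *balanced with ratio $\rho>0$* if $Q\succ0$ and the extreme eigenvalues of $Q^{-1}S$ are $\rho$ and $-\rho$, both simple. Assumption (D) forces $\rho<1$. Our main result is the following.

**Theorem 5.3.** *Let the problem be balanced with ratio $\rho$, and suppose that $d=2$ or $\rho<1/\sqrt2$. For any $\eta,\nu>0$, there are a constant $C$ and an open set of starts, with $(x^*,S)$ in its closure, from which Algorithm 1 has the following properties.*

*(i) The update is made at every iteration, and*
$$\|B_k\|\le C,\qquad Q(x_k)+B_k\succ\tfrac12H,\qquad \min(|y_k^Ts_k|,|s_k^TB_ks_k|)\ge\|s_k\|^2/C,$$
$$\psi(x_{k+1})\le\psi(x_k)-\|g_k\|^2/C.$$

*(ii) The iterates converge to $x^*$ exactly linearly.*

*(iii) The matrices $B_k$ approach a cycle of four singular matrices.*

*Proof.* Use the coordinates of Section 4.3, with $\gamma=\rho$. We construct a planar model orbit that leads from $\omega=0$ to $\omega=1$.

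*Step 1: a degenerate orbit.* As $a\downarrow0$, we have $a'\to-1/\rho$ and $\Gamma:=\Gamma(a,a')\sim-1/(4\rho a)$. So the hypotheses of Lemma 4.5 hold for small $a>0$.

By (4.7), $T$ has a two-sided orbit whose pairs of slopes repeat the pattern
$$(a,a),\quad(a,a'),\quad(a',a'),\quad(a',a).$$
In the $j$th period, $j\in\mathbb Z$, we take $\tau=-\frac12\Gamma^{2j-1}$ at the first two states and $\tau=-\frac12\Gamma^{2j}$ at the last two. Recall that $\omega=\tau/(1+\tau)$.

At the first two states, $0<\omega<1$ and $a>0$, so $\Delta\ge1$ by (4.6). At the last two states with $j\le0$, we have $-1\le\omega<0$ and $a'<0$, so again $\Delta\ge1$. At the last two states with $j\ge1$, we have $\omega=1+O(a^2)$ uniformly in $j$. Using $H(a',a')=(1-\rho^2)H(a,a)/(a+\rho)^2$, we get
$$\Delta(a',\omega)=1-\frac\omega2\Big(1-\frac{a(1-\rho^2)}{(a+\rho)(1+\rho a)}\Big)=\frac12+\frac{1-\rho^2}{2\rho}\,a+O(a^2).$$

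Fix a small $a$. The closure of the orbit is compact. It consists of the orbit and of two limiting cycles, on $\omega=0$ and $\omega=1$. The denominator in (4.7) equals $(1+\bar\tau)/(1+\tau)$ on the orbit, and equals $1$ or $\Gamma$ on these cycles. Hence, on the closure,
$$Q+B\succ\tfrac12H,\qquad p^TSp\ne0,\qquad p^TBp\ne0,\tag{5.1}$$
and $T$ is a local diffeomorphism.

*Step 2: a regular orbit.* Replace one state $(a,a,\omega_0)$ by $(a,b,\omega_0)$, with $b\ne a$ near $a$. The limiting cycle on $\omega=1$ is attracting for $T$, by Lemma 4.4 and $\Gamma^2>1$. The one on $\omega=0$ is attracting for $T^{-1}$.

Apply Lemma 4.1 at both ends, and continuity on the finite part between them. The new orbit exists for all integer times and is uniformly close to the old one. It satisfies $\omega\to0$ backward in time and converges forward to a cycle on $\omega=1$. In particular, (5.1) holds on its closure.

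We must check that consecutive slopes never coincide, even in the forward limit. The local diffeomorphism $T^2$ preserves the surface on which the two slopes are equal. Near the old orbit, it therefore multiplies their difference by a smooth nonvanishing factor. By Lemma 4.4, the corresponding factor for $T^4$ equals $1$ on $\omega=1$, so it is $1+O(|1-\omega|)$. Since $|1-\omega|$ decays geometrically, the infinite product of these factors is nonzero. Thus the new orbit and its forward limit cycle are regular.

By Lemma 4.5(ii), this cycle is attracting for $\Phi$. On it, $\kappa$ is positive and bounded uniformly as $b\to a$. At the states whose slopes nearly coincide, $\kappa$ tends to zero as $b\to a$. We may therefore fix $b$ so that $0<\prod\kappa<1$.

*Step 3: the actual runs.* Apply Lemma 4.2 to this orbit, started at each of the times $-4j$, $j=1,2,\dots$, and take the union of the resulting open sets. As $E\to0$ backward in time, the union has $(x^*,S)$ in its closure.

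The inequalities (5.1) hold with a uniform margin near the closure of the orbit. With $e_0$ small enough, Lemma 2.2 then gives (i), with a constant independent of $j$. The ratios $\|g_{k+4}\|/\|g_k\|$ converge to a number in $(0,1)$, and $\|e_k\|\asymp\|g_k\|$. This gives (ii). Part (iii) follows from Lemma 4.5(ii). □

For $d=2$ and small $\rho$, we can measure how often the failure occurs. Let $\xi$ be uniform on the unit circle. Independently, let $\Xi$ be uniform in the Frobenius unit ball of symmetric $2\times2$ matrices. For small $r>0$ and $\delta>0$, define a random start near $(x^*,S)$ by
$$c(x_0)=0,\qquad Z_*^T(x_0-x^*)=rQ^{-1/2}\xi,\qquad B_0=S+\rho\delta\,Q^{1/2}\,\Xi\,Q^{1/2}.\tag{5.2}$$

**Theorem 5.4.** *For every $\epsilon>0$ there is $\rho_0>0$ with the following property. Let the problem be balanced with $d=2$ and ratio $\rho<\rho_0$, and let $0<\delta<\rho_0$. Then, for all sufficiently small $r$, each of the following events has probability at least $\frac12-\epsilon$ under (5.2):*

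*(a) Algorithm 1 converges to $x^*$ Q-superlinearly;*

*(b) Algorithm 1 converges to $x^*$ exactly linearly.*

*Proof.* Take coordinates (4.4) with $Q=I$. The law of $(\xi,\Xi)$ is unaffected, since it is orthogonally invariant. As $r\to0$, the initial state tends to the one given by $g_0=H\xi$ and $E_0=\rho\delta\Xi$. We study its model orbit.

*Step 1: the probability one half.* Let $a$ and $b$ be the slopes of $\xi$ and $\Xi\xi$. For the slopes $a,b,-1/a,-1/b$, we find $\Lambda=X^4$, where
$$X=\frac{(a+b)(1-ab)}{4ab}.$$
Write $a=\tan\alpha$ and $b=\tan(\alpha+\vartheta)$. By rotational invariance, $\alpha$ is uniform and independent of $\vartheta$. With $\varphi=4\alpha+2\vartheta$,
$$X=\frac{\sin\varphi}{\cos2\vartheta-\cos\varphi}.$$
Put $\varphi_0=\arcsin(\cos(2\vartheta)/\sqrt2)$. For $0<\varphi<\pi$, the inequality $|X|>1$ is equivalent to
$$\pi/4-\varphi_0<\varphi<3\pi/4-\varphi_0.$$
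This interval has length $\pi/2$, and $|X|$ is even in $\varphi$. Hence $|X|>1$ and $|X|<1$ each have probability $1/2$.

*Step 2: a reference cycle.* Write $\Xi=R\hat\Xi$ with $\|\hat\Xi\|_F=1$. Then $R$ has density $3R^2$ on $(0,1)$ and is independent of $(\xi,\hat\Xi)$. Restrict $(\xi,\hat\Xi)$ to a compact set $\Omega$, of probability at least $1-\epsilon/3$, on which $a,b$ are defined, finite and nonzero, and
$$b\ne\pm a,\qquad ab\ne\pm1,\qquad |X|\ne1,\qquad \hat\Xi_{11}+a^2\hat\Xi_{22}\ne0.$$
All constants below depend only on $\Omega$ and $\epsilon$.

Let $m_k$ be the slope of $p_k$, so that the state at time $k\ge1$ is $(m_{k-1},m_k,\omega_k)$. Let $m_k^0$ be the cycle on $\omega=0$ that starts with the slopes of $\xi$ and $H^{-1}\Xi\xi$. It does not depend on $R$, and it is within $O(\rho)$ of $a,b,-1/a,-1/b$. Define
$$\tau_1^0=\frac{\delta(\Xi_{11}+a^2\Xi_{22})}{2a},\qquad \tau_{k+1}^0=\Gamma(m_{k-1}^0,m_k^0)\tau_k^0.$$

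The identity $\det B_1=\det B_0\cdot p_0^TSp_0/p_0^TB_0p_0$ and (4.5) give $\tau_1=\tau_1^0(1+O(\delta))$. Also, $|\tau_1^0|\asymp\delta R$, so $m_j-m_j^0=O(\rho|\tau_1^0|)$ for $j=0,1$.

By (4.7), $m_{k+1}=m_{k-1}'+O(\rho|\omega_{k+1}|)$. Since $m\mapsto m'$ is an involution, these errors accumulate additively over successive periods:
$$|m_k-m_k^0|\le C\rho\Big(|\tau_1^0|+\sum_{j\le k}|\omega_j|\Big),\tag{5.3}$$
as long as the right side is small.

*Step 3: the case $|X|<1$.* By induction with (5.3), the slopes stay near the reference cycle and $\tau_k$ decays geometrically. The orbit is regular and converges to a regular cycle on $\omega=0$ with $\Lambda<1$. This cycle is attracting and has $\kappa=0$. Lemma 4.2 gives (a) for small $r$.

*Step 4: the case $|X|>1$.* Now $|\tau_k^0|$ grows geometrically, and the orbit must avoid the pole $\tau=-1$.

For fixed $(\xi,\hat\Xi)$, the numbers $\log|\tau_k^0|-\log R$ form four arithmetic progressions whose difference is bounded away from zero. The density of $\log R$ is $3e^{3x}$ on $x<0$. Hence
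$$\big|\log|\tau_k^0|\big|\ge2\theta\quad\text{for all }k\tag{5.4}$$
outside a set of probability $O(\theta)$. Fix $\theta\le1/2$ so that this probability is below $\epsilon/3$, and assume (5.4).

Let $L$ be a large constant, and let $K$ be the first index with $|\tau_K^0|\ge L$. We claim that $|\log(\tau_k/\tau_k^0)|\le\theta$ for $k\le K$. Suppose that this holds up to some $k<K$. For $j\le k$, (5.4) gives $|1+\tau_j|\ge1-e^{-\theta}$, and so $|\omega_j|\le C|\tau_j^0|$. By (5.3) and geometric growth, $|m_j-m_j^0|\le C\rho|\tau_j^0|$. Therefore
$$|\log(\tau_{k+1}/\tau_{k+1}^0)|\le C\delta+C\rho\sum_{j\le K}|\tau_j^0|\le C(\delta+\rho)\le\theta$$
for small $\rho_0$. This proves the claim.

At time $K$, the slopes are within $O(\rho)$ of the reference cycle and $|1-\omega_K|=O(1/L)$. From then on, (4.7) and Lemma 4.4 show that four steps move the slopes by $O(\rho|1-\omega|)$, while $|1-\omega|$ decays geometrically.

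So the orbit converges to a cycle on $\omega=1$ within $O(\rho)$ of $a,b,-1/a,-1/b$. Throughout, $Q+B=I+O(\rho)$, and the orbit and its limit cycle are regular. The cycle has $\Lambda>1$, so it is attracting, and $0<\prod\kappa=O(\rho^4)$. Lemma 4.2 gives (b) for small $r$.

We have found two sets of pairs $(\xi,\Xi)$, each of probability at least $\frac12-\frac23\epsilon$. At each point of the first, (a) holds for all small $r$, and at each point of the second, (b) does. Fatou's lemma completes the proof. □

**Remark 5.5.** In Step 4, multiplying (4.8) over the limit cycle gives the convergence factor per step:
$$\rho\left(\Big|\frac{(b-a)(1+ab)}{4ab}\Big|^{1/2}+O(\rho)\right).$$
The Gauss–Newton iteration, $B\equiv0$, has factor $\rho$. The fraction is unbounded on $\{|X|>1\}$, as one sees by letting $a\to0$. Thus, for any $N$ and sufficiently small $\rho$, an almost exact initial matrix leads with positive probability to a factor more than $N$ times that of Gauss–Newton.

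## 6. Examples

Balance is a special condition on a general pair $(Q,S)$. In two standard classes of problems, however, the spectrum is automatically symmetric.

**Complex least squares.** Let the residuals and equality constraints be the real and imaginary parts of holomorphic functions. The tangent space is then complex. Multiplication by $i$ preserves the form $Q$. It reverses the sign of the form $S$, which is the real part of a complex quadratic form. Hence $H\succ0$ implies $Q\succ0$, and the spectrum of $Q^{-1}S$ is symmetric.

Under Assumptions 2.1, Theorem 5.3 therefore applies to every such problem with one complex degree of freedom and $S\ne0$. With more degrees of freedom, it applies whenever the largest eigenvalue is simple and below $1/\sqrt2$. For instance, $F(z)=(z,\,z^2+\rho/2)$, with $z\in\mathbb C$ and $0<\rho<1$, gives a strongly convex quartic that is balanced with ratio $\rho$.

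**Rank-one approximation.** Let a real matrix $M$ have singular values $\varsigma_1>\varsigma_2>\varsigma_3\ge\cdots$ and singular vectors $u_j,v_j$. Consider
$$\min_{u,v}\ \tfrac12\|uv^T-M\|_F^2\quad\text{s.t.}\quad\|v\|^2=1.$$
At the solution $(\varsigma_1u_1,v_1)$, the multiplier is zero. On tangent vectors $(\dot u,\dot v)$, the forms $Q$ and $S$ are
$$\mu(\|\dot u\|^2+\varsigma_1^2\|\dot v\|^2)\qquad\text{and}\qquad-2\mu\sum_{j\ge2}\varsigma_j(u_j^T\dot u)(v_j^T\dot v).$$
The nonzero eigenvalues of $Q^{-1}S$ are the nonzero numbers $\pm\varsigma_j/\varsigma_1$, $j\ge2$. So Theorem 5.3 applies on the open set of matrices with $\varsigma_1>\sqrt2\,\varsigma_2$ and $\varsigma_2>\varsigma_3$.

## 7. Conclusions

The scheme of Mahdavi-Amiri and Bartels is locally two-step superlinear when the projected second order term is definite and the update tolerance is small. The standard assumptions alone do not give this rate, even for almost every nearby start. On the balanced problems of Theorem 5.3, an open set of arbitrarily good starts converges only linearly, with no breakdown and no loss of descent. Thus a general local theorem required a change of update, such as the one made in [11].

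For unbalanced indefinite problems, we proved breakdown at some nearby starts, instability when the extreme eigenvalues are simple, and linear convergence on open sets when curvature tests are added. We have not determined whether the unmodified scheme loses superlinear convergence there on a set of positive measure.

## References

[1] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.* **11** (1959), 1–16.

[2] N. Bidabadi and N. Mahdavi-Amiri, A two-step superlinearly convergent projected structured BFGS method for constrained nonlinear least squares, *Optimization* **62** (2013), no. 6, 797–815.

[3] N. Bidabadi and N. Mahdavi-Amiri, Superlinearly convergent exact penalty methods with projected structured secant updates for constrained nonlinear least squares, *J. Optim. Theory Appl.*, doi:10.1007/s10957-013-0438-x.

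[4] P. Borie, F. Bastin and S. Dellacherie, A structured quasi-Newton augmented Lagrangian algorithm for nonlinear least squares with linear and nonlinear constraints, arXiv:2607.11239, 2026.

[5] C. G. Broyden, J. E. Dennis, Jr. and J. J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.* **12** (1973), 223–245.

[6] T. F. Coleman and A. R. Conn, Nonlinear programming via an exact penalty function: Asymptotic analysis, *Math. Program.* **24** (1982), 123–136.

[7] Y.-H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.* **13** (2002), no. 3, 693–701.

[8] J. E. Dennis, Jr., H. J. Martínez and R. A. Tapia, Convergence theory for the structured BFGS secant method with an application to nonlinear least squares, *J. Optim. Theory Appl.* **61** (1989), 161–178.

[9] A. Griewank and Ph. L. Toint, Local convergence analysis for partitioned quasi-Newton updates, *Numer. Math.* **39** (1982), 429–448.

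[10] B. Liu, C. Li and Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596, 2026.

[11] N. Mahdavi-Amiri and M. R. Ansari, Superlinearly convergent exact penalty projected structured Hessian updating schemes for constrained nonlinear least squares: Asymptotic analysis, *Bull. Iranian Math. Soc.* **38** (2012), no. 3, 767–786.

[12] N. Mahdavi-Amiri and R. H. Bartels, Constrained nonlinear least squares: An exact penalty approach with projected structured quasi-Newton updates, *ACM Trans. Math. Software* **15** (1989), no. 3, 220–242.

[13] W. F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, arXiv:1309.7922, 2013.

[14] J. Nocedal and M. L. Overton, Projected Hessian updating algorithms for nonlinearly constrained optimization, *SIAM J. Numer. Anal.* **22** (1985), no. 5, 821–850.

[15] M. J. D. Powell, How bad are the BFGS and DFP methods when the objective function is quadratic?, *Math. Program.* **34** (1986), 34–47.
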